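# A converse to the ergodic theorem for U-statistics and generic consistency for pairwise criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many criteria in stochastic programming and statistics are double integrals with respect to a probability $\mathbb P$, and are approximated by U-statistics. For stationary ergodic data, the approximation is known to converge if the kernel is almost everywhere continuous and bounded by an integrable product. We prove a converse. A symmetric integrable kernel of order two obeys the strong law along all ergodic sequences with marginal $\mathbb P$ and absolutely continuous bivariate laws if and only if it satisfies these two conditions after a modification on a null set and a change of Polish topology. For semicontinuous kernels, the characterization holds along all ergodic sequences with marginal $\mathbb P$, and no modification is needed.

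For kernels of order two dominated by an integrable product, we determine all the limits that can occur under absolutely continuous bivariate laws. Each of them is attained by a sequence that is $\rho^*$-mixing at any prescribed rate. For symmetric kernels of any order, domination by an integrable product is necessary and sufficient for the strong law along all absolutely regular sequences with marginal $\mathbb P$. As an application, we characterize epi-convergence and consistency of minimizers for Lipschitz pairwise criteria on a compact parameter space, again under absolutely continuous bivariate laws.

**Key words.** U-statistics, ergodic theorem, mixing, stochastic programming, epigraphical convergence, transition probabilities

**AMS subject classifications.** 60F15, 60G10, 62G20, 90C15

## 1. Introduction.

Rank estimation, clustering and mean–dispersion optimization lead to problems of the form

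$$\inf_{\theta\in\Theta}\iint h(y_1,y_2,\theta)\,\mathbb P(dy_1)\,\mathbb P(dy_2). \tag{1.1}$$

Given observations $Y_1,\dots,Y_n$ with common law $\mathbb P$, one solves instead

$$\inf_{\theta\in\Theta}\frac1{n(n-1)}\sum_{i\ne j}h(Y_i,Y_j,\theta). \tag{1.2}$$

Hess and Seri [11] developed a generic method that turns scalar strong laws into epi-convergence of approximate problems. For a criterion that is linear in $\mathbb P$ and ergodic data, the scalar law is Birkhoff's theorem, which needs only integrability. For (1.1), they rely on the following result of Aaronson, Burton, Dehling, Gilat, Hill and Weiss [1].

**Theorem U.** *Let $(Y_i)$ be stationary and ergodic with marginal $\mathbb P$, and let $h$ be a measurable kernel bounded by a product of integrable functions. The U-statistics of $h$ converge almost surely to its integral with respect to the product measure in each of the following cases:* (i) *$\mathbb P$ is discrete;* (ii) *$h$ is almost everywhere continuous;* (iii) *$(Y_i)$ is absolutely regular.*

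For this reason, Corollary 4.6 of [11] requires a product bound, together with discreteness or equicontinuity in the observations. Nothing of the kind is needed for independent data [12]. It is thus natural to ask which kernels really obey the ergodic theorem, and whether a fast rate of strong mixing could replace continuity.

Our first result answers the former question for kernels of order two, up to null sets. The two hypotheses of Theorem U(ii) are necessary, provided that one is free to choose the topology. Equivalently, the kernel must be squeezed between finite sums of products of integrable functions. So the strong law holds generically only when it follows from Birkhoff's theorem by bracketing.

Our second result answers the latter question in the negative, kernel by kernel. The possible limits of U-statistics are the positive linear functionals that extend the product integral from sums of products. Each is realized by a sequence whose maximal correlations are as small, and decay as fast, as one wishes. Hence, for bounded kernels, the fastest rate of $\rho^*$-mixing gives no more than ergodicity does.

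Our third result shows, in every order, that the product bound is necessary even in case (iii).

Counterexamples to the unrestricted ergodic theorem for U-statistics are given in [1, 4, 7]. They concern particular kernels; to our knowledge, no converse for an arbitrary kernel was known. Further sufficient conditions involve moments under absolute regularity [3], uniformly bounded bivariate densities [7], or projective tensor products [10]. Limit theorems under strong mixing, such as those of [8], impose a continuity condition on the kernel.

For uniform laws over classes of functions of one variable, the role of bracketing under ergodic sampling was established by Adams and Nobel [2] and van Handel [16]. Our duality arguments use Kellerer's theorem [14] and are close in spirit to the study of virtually continuous and nuclear kernels by Vershik, Zatitskiy and Petrov [17].

Section 2 sets out the framework, and section 3 states the main results. Section 4 applies them to general approximation schemes, to kernels depending on differences, and to problem (1.2). Section 5 contains the proofs. The classical facts that we use are listed in Appendix A.

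## 2. U-statistics of stationary sequences: A general framework.

Throughout, $\mathbf Y$ is a Polish space and $\mathbb P$ is a Borel probability on it. A *kernel of order $d$* is a symmetric Borel function $h:\mathbf Y^d\to\mathbb R$. Unless stated otherwise, $d=2$. Integrals of kernels and the abbreviation "a.e." refer to $\mathbb P^{\otimes d}$. We put

$$U_n(h)=\binom nd^{-1}\sum_{1\le i_1<\dots<i_d\le n}h(Y_{i_1},\dots,Y_{i_d}),\qquad V_n(h)=n^{-d}\sum_{1\le i_1,\dots,i_d\le n}h(Y_{i_1},\dots,Y_{i_d}).$$

Let $\mathcal E$ be the class of stationary ergodic sequences $(Y_i)_{i\in\mathbb Z}$ with marginal $\mathbb P$. Let $\mathcal E_{ac}$ be the subclass for which the law of $(Y_0,Y_k)$ is absolutely continuous with respect to $\mathbb P\otimes\mathbb P$ for every $k\ge1$. Along these sequences, $U_n(h)$ depends only on the a.e. class of $h$.

The coefficient $\rho^*(m)$ is the supremum of the correlations between square integrable functions of $(Y_i)_{i\in S}$ and of $(Y_i)_{i\in T}$, where $S,T\subset\mathbb Z$ are finite and at distance at least $m$. It dominates the usual $\rho$- and $\alpha$-mixing coefficients. For absolute regularity ($\beta$-mixing), see [5].

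Given positive numbers $a=(a_m)_{m\ge1}$, let $\mathcal M(a)$ be the class of sequences in $\mathcal E$ such that $\rho^*(m)\le a_m$ for all $m\geq1$ and each finite-dimensional law has a bounded density with respect to the corresponding power of $\mathbb P$. Thus $\mathcal M(a)\subset\mathcal E_{ac}$.

We consider the following conditions on a kernel.

**(BIP)** There are a Borel set $\mathbf Y_0$ with $\mathbb P(\mathbf Y_0)=1$ and an integrable $f\ge0$ such that $|h|\le f^{\otimes d}$ on $\mathbf Y_0^d$.

**(BIP$_0$)** There is an integrable $f\ge0$ such that $|h|\le f^{\otimes d}$ a.e.

**(C)** The kernel is a.e. continuous for some Polish topology on $\mathbf Y$ having the same Borel sets as the given one.

Let $\mathcal T$ be the space of finite sums of products $f\otimes g$ of real integrable Borel functions. For $u\in\mathcal T$ and every sequence in $\mathcal E$,

$$\frac1{n(n-1)}\sum_{1\le i\ne j\le n}u(Y_i,Y_j)\longrightarrow\int u\qquad\text{a.s.} \tag{2.1}$$

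This follows from Birkhoff's theorem, because $\max_{i\le n}|f(Y_i)|/n\to0$ a.s. makes the diagonal negligible. For the same reason, $U_n(h)-V_n(h)\to0$ a.s. under (BIP).

Let $\mathcal K$ be the vector space of kernels of order two satisfying (BIP$_0$). For $h\in\mathcal K$, define

$$I^*(h)=\inf\Big\{\int u:\ u\in\mathcal T,\ u\ge h\text{ a.e.}\Big\},\qquad I_*(h)=-I^*(-h). \tag{2.2}$$

The functional $I^*$ is finite and sublinear, and $I_*(h)\le\int h\le I^*(h)$. Let $\mathcal L$ be the set of linear functionals $\Lambda$ on $\mathcal K$ with $\Lambda\le I^*$. Equivalently, $\Lambda$ is nonnegative on a.e. nonnegative kernels and agrees with the integral on $\mathcal T\cap\mathcal K$. By the Hahn–Banach theorem,

$$\{\Lambda(h):\Lambda\in\mathcal L\}=[I_*(h),I^*(h)]. \tag{2.3}$$

*Example* 2.1. Let $\mathbb P$ be uniform on $[0,1]$, and let $K$ be a nowhere dense compact set of positive measure. The kernel $1_K\otimes1_K$ is discontinuous on a set of positive measure, but it obeys the ergodic theorem by (2.1). It satisfies (C), since $K$ can be made clopen. A converse to Theorem U must therefore allow a change of topology.

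*Example* 2.2. On the circle, let $Y_i=Y_0+i\alpha$, with $Y_0$ uniform and $\alpha$ irrational. Let $h$ be the indicator of $\{x-y\in\mathbb Z\alpha\}$. Then $h=0$ a.e., while $U_n(h)=1$ (compare [1, Example 4.1]). Outside $\mathcal E_{ac}$, the values of a kernel on null sets matter.

## 3. Main results.

We begin with the characterization.

**Theorem 3.1.** *For an integrable kernel $h$ of order two, the following statements are equivalent.*

(a) *For every sequence in $\mathcal E_{ac}$, $U_n(h)$ converges a.s. to a finite limit.*

(b) *For every sequence in $\mathcal E_{ac}$, $U_n(h)\to\int h$ a.s.*

(c) *For every $\varepsilon>0$, there are $l,u\in\mathcal T$ such that $l\le h\le u$ a.e. and $\int(u-l)<\varepsilon$.*

(d) *$h$ is a.e. equal to a kernel satisfying* (BIP) *and* (C).

(e) *$h$ is a.e. equal to a kernel $h'$ such that $U_n(h')\to\int h'$ a.s. for every sequence in $\mathcal E$.*

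*If $h\in\mathcal K$, in particular if $h$ is bounded, the equivalence persists when $\mathcal E_{ac}$ is replaced by any one of the classes $\mathcal M(a)$.*

Necessity rests on two results, one for each hypothesis of Theorem U. The first describes everything that can happen when continuity is missing.

**Theorem 3.2.** *Let $\mathcal H\subset\mathcal K$ be countable, and let $a$ be any sequence of positive numbers.*

(a) *For every sequence in $\mathcal E_{ac}$, almost surely, the family $(U_n(h))_{h\in\mathcal H}$ is bounded in each coordinate, and each of its cluster points in $\mathbb R^{\mathcal H}$ is the restriction of some $\Lambda\in\mathcal L$.*

(b) *For every $\Lambda\in\mathcal L$, there is a sequence in $\mathcal M(a)$ such that $U_n(h)\to\Lambda(h)$ a.s. for all $h\in\mathcal H$.*

(c) *For every $h\in\mathcal K$, there is a sequence in $\mathcal M(a)$ such that, almost surely,*

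$$\liminf_n U_n(h)=I_*(h),\qquad\limsup_n U_n(h)=I^*(h).$$

The second concerns domination and holds in every order.

**Theorem 3.3.** *Let $h$ be a kernel of order $d\ge2$.*

(a) *If $h$ does not satisfy* (BIP)*, there is an absolutely regular sequence in $\mathcal E$ such that $\sup_n|U_n(h)|=\sup_n|V_n(h)|=\infty$ a.s.*

(b) *If $h$ is integrable and does not satisfy* (BIP$_0$)*, this sequence can be chosen so that each of its finite-dimensional laws is absolutely continuous with respect to the corresponding power of $\mathbb P$.*

*Remark* 3.1. Together with Theorem U, part (a) shows that (BIP) is necessary and sufficient for the strong law along all absolutely regular sequences in $\mathcal E$. It is also necessary and sufficient along all of $\mathcal E$ when $\mathbb P$ is discrete or $h$ is a.e. continuous.

*Remark* 3.2. For bounded kernels, the two results mark a sharp boundary. Under absolute regularity, every kernel obeys the strong law, however slow the mixing rate. Under $\rho^*$-mixing, only kernels satisfying Theorem 3.1(d) are guaranteed to do so, however fast the rate.

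*Remark* 3.3. Two restrictions should be noted.

(i) For the full class $\mathcal E$, Theorem 3.1 identifies the a.e. classes that contain a good kernel. It does not say which of their members are good. Corollary 4.1 settles this for semicontinuous kernels; for other Borel kernels we obtain only necessary conditions.

(ii) Condition (C) is not necessary in order three, even up to null sets. See Example 4.3.

## 4. Applications.

### 4.1. Semicontinuous kernels and general approximation schemes.

In the spirit of [11], call *scheme* a sequence of transition probabilities $\mathbb P_n(\xi,\cdot)$ on $\mathbf Y$, defined over a probability space, such that

$$\int f\,d\mathbb P_n(\xi,\cdot)\longrightarrow\int f\,d\mathbb P\quad\text{a.s.}$$

for every Borel $f:\mathbf Y\to[0,+\infty]$ with finite $\mathbb P$-integral. The empirical measures of a sequence in $\mathcal E$ form a scheme. For semicontinuous kernels, these particular schemes turn out to be the most demanding ones.

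**Corollary 4.1.** *For a lower or upper semicontinuous kernel $h$ of order two, the following statements are equivalent.*

(a) *For every sequence in $\mathcal E$, $U_n(h)$ converges a.s. to a finite limit.*

(b) *$h$ satisfies* (BIP) *and* (C).

(c) *$h$ is integrable and, for every scheme, almost surely, $\int h\,d(\mathbb P_n\otimes\mathbb P_n)$ is defined for large $n$ and converges to $\int h$.*

### 4.2. Kernels depending on differences.

For correlation sums and related statistics, the functionals in (2.2) can be computed, and changing the topology brings no gain. Let $\varphi$ be a bounded Borel function on $\mathbb R^q$. Write $\varphi^*(z)$ and $\varphi_*(z)$ for the limits, as $r\downarrow0$, of its Lebesgue essential supremum and infimum on the ball $B(z,r)$.

**Corollary 4.2.** *Let $\mathbb P$ have a Lebesgue density on $\mathbb R^q$, and let $h(x,y)=\varphi(x-y)$, with $\varphi$ bounded, Borel and even. Then*

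$$I^*(h)=\iint\varphi^*(x-y)\,\mathbb P(dx)\mathbb P(dy),\qquad I_*(h)=\iint\varphi_*(x-y)\,\mathbb P(dx)\mathbb P(dy).$$

*Example* 4.1. Let $\mathbb P$ be uniform on $[0,1]$. Let $O\subset\mathbb R$ be a symmetric dense open set of measure at most $\varepsilon$, and take $\varphi=1_O$, so that $\varphi^*=1$. For independent data, the limiting proportion of pairs with $Y_i-Y_j\in O$ is at most $\varepsilon$. Yet every class $\mathcal M(a)$ contains a sequence for which this proportion tends to $1$.

*Example* 4.2. Let $\mathbb P$ be nonatomic on $\mathbb R^q$. Suppose that the kernel $\log|x-y|$ of the Takens estimator [4], set to $0$ on the diagonal, is integrable. It is essentially unbounded on $A\times A$ whenever $\mathbb P(A)>0$, so it violates (BIP$_0$). For *every* such marginal, its U-statistics are therefore unbounded along some absolutely regular sequence in $\mathcal E_{ac}$.

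*Example* 4.3. With $\mathbb P$ and $O$ as in Example 4.1 and $\varepsilon$ small, let $k(x,y)=1_O(x-y)$ on $[0,\frac12]^2$ and $k=0$ elsewhere. Let $g=1$ on $[0,\frac12]$ and $g=-1$ elsewhere. Put

$$h(x,y,z)=k(x,y)g(z)+k(x,z)g(y)+k(y,z)g(x).$$

Then $V_n(h)=3V_n(k)\,n^{-1}\sum_{i\le n} g(Y_i)\to0=\int h$ along every sequence in $\mathcal E$. The same holds for $U_n(h)$, since $h$ is bounded.

However, $h(x,y,z)=-k(x,y)$ for $x,y\le\frac12<z$. If a version of $h$ satisfied (C), a section of it would give a version of $k$ on $[0,\frac12]^2$ satisfying (C), which we may truncate to be bounded. This contradicts Theorem 3.1 and Corollary 4.2.

### 4.3. Epi-convergence and convergence of minimizers.

Let $(\Theta,d_\Theta)$ be a compact metric space. Write $h_\theta=h(\cdot,\cdot,\theta)$, and assume that $h_\theta\in\mathcal K$ for all $\theta$. Assume also that, for some integrable $f\ge 0$,

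$$|h_\theta-h_{\theta'}|\le d_\Theta(\theta,\theta')\,f\otimes f,\qquad\theta,\theta'\in\Theta. \tag{4.1}$$

No continuity in the observations is required. Put $J_n(\theta)=U_n(h_\theta)$, $J(\theta)=\int h_\theta$ and $J_\Lambda(\theta)=\Lambda(h_\theta)$.

**Corollary 4.3.** *Under these assumptions, let $\mathcal C$ be either $\mathcal E_{ac}$ or a class $\mathcal M(a)$.*

(a) *For each sequence in $\mathcal C$, almost surely, every subsequence of $(J_n)$ has a further subsequence converging uniformly to some $J_\Lambda$, $\Lambda\in\mathcal L$. Each $J_\Lambda$ is the almost sure uniform limit of $(J_n)$ for some sequence in $\mathcal C$.*

(b) *$J_n$ epi-converges a.s. to $J$ for every sequence in $\mathcal C$ if and only if every $h_\theta$ satisfies Theorem* 3.1(d).

(c) *Suppose that $J$ has a unique minimizer $\theta^*$. The following two properties are equivalent.*

- *For every sequence in $\mathcal C$, almost surely, all sequences of $\varepsilon_n$-minimizers of $J_n$ with $\varepsilon_n\to0$ converge to $\theta^*$.*
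- *For every $\theta\ne\theta^*$, there are a finite convex combination $\sum_jt_jh_{\theta_j}$ and some $u\in\mathcal T$ such that*

$$\sum_jt_jh_{\theta_j}-h_\theta\le u\ \text{ a.e.},\qquad\int u<0. \tag{4.2}$$

Thus minimizers are generically consistent exactly when each wrong parameter can be eliminated through finitely many applications of Birkhoff's theorem.

## 5. Proofs.

We prove Theorems 3.2 and 3.3 first.

Let $(A,\alpha)$ and $(B,\beta)$ be probability spaces. A *step function* on $A\times B$ is a finite linear combination of indicators of measurable rectangles. We write $\|D\|$ for the norm of the integral operator from $L^2(\beta)$ to $L^2(\alpha)$ with kernel $D$. A *coupling density* is a nonnegative step function $\lambda$ whose two marginal densities equal $1$. Under the law $\lambda\cdot(\alpha\otimes\beta)$, the maximal correlation of the two coordinates is $\|\lambda-1\|$.

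**Lemma 5.1.** *Let $h$ be bounded and measurable on $A\times B$, and define $I^*(h)$ as in* (2.2)*, relative to $\alpha\otimes\beta$. For every $\eta>0$,*

$$\sup\Big\{\int h\lambda:\ \lambda\text{ a coupling density},\ \|\lambda-1\|\le\eta\Big\}\ge I^*(h).$$

*Proof.* We may assume that $0\le h\le1$. We first drop the constraint on the marginals. Fix $\delta>0$ and let

$$s=\sup\Big\{\int h\lambda:\ \lambda\ge0\text{ a step function},\ \|\lambda-1\|\le\delta\Big\}\le1+\delta.$$

In the product of the space of compact operators with $\mathbb R$, the convex set

$$\Big\{(\lambda-1,t):\ \lambda\ge0\text{ a step function},\ t\le\int h\lambda\Big\}$$

is disjoint from the open convex set $\{(D,t):\|D\|<\delta,\ t>s\}$. Separate them by a nonzero functional $(D,t)\mapsto\tau t-\langle N,D\rangle$, which is smaller on the first set. Clearly $\tau\ge0$. If $\tau=0$, the choice $\lambda=1$ forces $N=0$. We may therefore take $\tau=1$.

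The dual of the space of compact operators is the trace class. Hence $N$ has a kernel $\sum_is_i\,u_i\otimes v_i$, where $s_i\ge0$, $\sum_i s_i<\infty$, and $(u_i)$, $(v_i)$ are orthonormal. The separation gives

$$\int(h-N)\lambda+\int N\le s\qquad\text{for all step functions }\lambda\ge0.$$

These functions form a cone, so $h\le N$ a.e. and $\int N\le s$. By the Cauchy–Schwarz inequality,

$$h\le\sum_{i\le m}s_i\,u_i\otimes v_i+\Big(\sum_{i>m}s_iu_i^2\Big)^{1/2}\otimes\Big(\sum_{i>m}s_iv_i^2\Big)^{1/2}\quad\text{a.e.}$$

The right-hand side belongs to $\mathcal T$, and its integral tends to $\int N$ as $m\to\infty$. Hence $I^*(h)\le s$.

We now correct the marginals. Choose a step function $\lambda\ge0$ with $\|\lambda-1\|\le\delta$ and $\int h\lambda\ge I^*(h)-\delta$. Its marginal densities $m_1,m_2$ satisfy $\|m_i-1\|_2\le\delta$. Put

$$d_i=1/\max(1,m_i),\qquad\lambda'=(d_1\otimes d_2)\lambda.$$

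Then $0\le d_i\le1$ and $\|1-d_i\|_2\le\delta$, so $\|\lambda'-1\|\le3\delta$. It follows that $\int(\lambda-\lambda')\le4\delta$. The marginal densities of $\lambda'$ satisfy $m_i'\le1$ and $\|m_i'-1\|_2\le3\delta$.

For $0<\varepsilon<1$, set $r_i=1-(1-\varepsilon)m_i'\ge\varepsilon$ and $w=\int r_1=\int r_2$. Then

$$\lambda''=(1-\varepsilon)\lambda'+w^{-1}r_1\otimes r_2$$

is a coupling density, and $\int h\lambda''\ge(1-\varepsilon)(I^*(h)-5\delta)$. As $\delta\to0$ with $\varepsilon$ fixed, $r_i\to\varepsilon$ in $L^2$ and $w\to\varepsilon$. Thus $\|\lambda''-1\|\to0$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

A *partition* will mean a finite family of disjoint Borel subsets of $\mathbf Y$, called cells, each of positive measure and with a union of full measure. We write $\mathbb P_A=\mathbb P(\cdot\mid A)$. Let $\mathcal D(\pi,\eta)$ be the set of step functions $\lambda\ge0$ on $\mathbf Y^2$ such that, for all cells $A,B\in\pi$, the restriction of $\lambda$ to $A\times B$ is a coupling density for $\mathbb P_A,\mathbb P_B$ with maximal correlation at most $\eta$.

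**Lemma 5.2.** *Let $h_1,\dots,h_r$ be bounded kernels, $\Lambda\in\mathcal L$, $\pi$ a partition and $\eta>0$. There is $\lambda\in\mathcal D(\pi,\eta)$ such that $|\int h_j\lambda-\Lambda(h_j)|\le\eta$ for all $j\le r$.*

*Proof.* Majorants on the rectangles $A\times B$ can be pasted into an element of $\mathcal T$. Applying Lemma 5.1 on each rectangle therefore gives

$$\sup_{\lambda\in\mathcal D(\pi,\eta)}\int h\lambda\ge I^*(h)\ge\Lambda(h)$$

for every bounded kernel $h$. Apply this to all linear combinations of $h_1,\dots,h_r$. The set of vectors $(\int h_j\lambda)_{j\le r}$, $\lambda\in\mathcal D(\pi,\eta)$, is convex, and no hyperplane strictly separates it from $(\Lambda(h_j))_{j\le r}$. The latter vector thus lies in its closure. ∎

The next proposition is the central step. It shows that the laws of all pairs of observations can be manipulated separately, by letting each lag act at its own spatial scales.

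**Proposition 5.3.** *Let $(h_j)_{j\ge1}$ be bounded kernels, let $(\Lambda_k)_{k\ge1}$ be elements of $\mathcal L$, and let $a_m>0$. There is a sequence in $\mathcal M(a)$ such that, for every $j$,*

$$\mathbb E\,h_j(Y_0,Y_k)-\Lambda_k(h_j)\longrightarrow0\qquad(k\to\infty).$$

*Proof.* Put $\eta_k=\min(1/k,a_1,\dots,a_k)$. Let $(k(\ell))_{\ell\ge1}$ be the nondecreasing sequence in which each positive integer $k$ occurs exactly $k$ times. We call $\ell$ a *level* and $k(\ell)$ its *lag*.

*Step* 1*: construction.* Start with $\pi_0=\{\mathbf Y\}$. At level $\ell$, with $k=k(\ell)$, use Lemma 5.2 to choose $\lambda_\ell\in\mathcal D(\pi_{\ell-1},\eta_k)$ such that

$$\Big|\int h_j\lambda_\ell-\Lambda_k(h_j)\Big|\le1/k,\qquad j\le k. \tag{5.1}$$

Then choose a partition $\pi_\ell$, finer than $\pi_{\ell-1}$, such that $\lambda_\ell$ is constant on products of its cells.

Attach to each $i\in\mathbb Z$ a mark $c_i=(c_i^\ell)_{\ell\ge1}$, where the $c_i^\ell$ are independent fair bits. Declare the pair $(i,i+k)$ *active* at the first level $\ell$ of lag $k$ for which $c_i^\ell=1$ and $c_{i+k}^\ell=0$, if there is one. The following properties are immediate.

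- The pairs active at a given level are disjoint.
- Each pair is active at most once.
- Whether and when a pair is active depends only on the marks of its two members.
- The pair $(0,k)$ is never active with probability $(3/4)^k$.

Let $X^0=(X_i^0)_{i\in\mathbb Z}$ be i.i.d. with law $\mathbb P$ and independent of the marks $c$. Given $X^{\ell-1}$ and $c$, let $Z_i$ be the cell of $\pi_{\ell-1}$ containing $X_i^{\ell-1}$. Generate $X^\ell$ by the following independent drawings:

- for each pair $(i,j)$ active at level $\ell$, draw $(X_i^\ell,X_j^\ell)$ from $\lambda_\ell\cdot(\mathbb P_{Z_i}\otimes\mathbb P_{Z_j})$;
- for each remaining index $i$, draw $X_i^\ell$ from $\mathbb P_{Z_i}$.

Every marked sequence $(X_i^\ell,c_i)_{i\in\mathbb Z}$ is stationary.

*Step* 2*: finite-dimensional laws.* Since $\lambda_\ell$ is constant on products of cells of $\pi_\ell$, we have the following property for every $\ell\geq0$:

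(5.2) Given $c$ and the $\pi_\ell$-cells of all the $X_i^\ell$, these variables are independent, and each has law $\mathbb P$ conditioned on its cell.

Suppose that a finite set $S$ contains no pair active at level $\ell$. The coupling densities have unit marginals, so the law of $X_S^\ell$ given $(Z,c)$ is $\bigotimes_{i\in S}\mathbb P_{Z_i}$. By (5.2) at level $\ell-1$, this is also the conditional law of $X_S^{\ell-1}$. Consequently,

(5.3) given $c$, the vectors $X_S^\ell$ and $X_S^{\ell-1}$ have the same law whenever $S$ contains no pair active at level $\ell$.

In particular, the law of $X_S^\ell$ no longer changes once $k(\ell)$ exceeds the diameter of $S$. The limiting laws are consistent and define a stationary sequence $(Y_i)$. Taking $S$ to be a singleton shows that its marginal is $\mathbb P$. Each level multiplies a bound for the density of $X_S^\ell$ by at most $\max(1,\sup\lambda_\ell)^{|S|}$. Hence every finite-dimensional law of $(Y_i)$ has a bounded density.

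Now take $S=\{0,k\}$ and condition on $c$. By (5.3), the law of the pair is $\mathbb P\otimes\mathbb P$ until the level $\ell$ at which it is active. At that level it becomes $\lambda_\ell\cdot(\mathbb P\otimes\mathbb P)$, and afterwards it does not change. By (5.1), for $k\ge j$,

$$|\mathbb E\,h_j(Y_0,Y_k)-\Lambda_k(h_j)|\le1/k+2(3/4)^k\sup|h_j|.$$

*Step* 3*: mixing.* We show by induction on $\ell$ that the marked sequence $(X_i^\ell,c_i)_i$ satisfies $\rho^*(m)\le a_m$. For $\ell=0$ it is i.i.d.

Let $S,T$ be finite sets at distance at least $m$. Let $F$ and $G$ be square integrable functions of $(X_S^\ell,c_S)$ and $(X_T^\ell,c_T)$, respectively. Put $\mathcal G=\sigma(Z,c)$.

Given $\mathcal G$, the drawings at level $\ell$ are independent. A drawing involves both $S$ and $T$ only if it concerns an active pair with one member in each set. This requires $k(\ell)\ge m$, and the maximal correlation within that pair is then at most $\eta_{k(\ell)}\le a_m$. By (A.1),

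$$|\operatorname{Cov}(F,G\mid\mathcal G)|\le a_m\sqrt{\operatorname{Var}(F\mid\mathcal G)\operatorname{Var}(G\mid\mathcal G)}. \tag{5.4}$$

The conditional law of $X_S^\ell$ given $\mathcal G$ depends only on $(Z_S,c_S)$. Indeed, $c_S$ determines the active pairs inside $S$. Any other $i\in S$ has conditional law $\mathbb P_{Z_i}$, independently of the rest of $S$, whether or not it is paired with an index outside $S$.

Thus $\bar F=\mathbb E(F\mid\mathcal G)$ is a function of $(X_S^{\ell-1},c_S)$. Similarly, $\bar G=\mathbb E(G\mid\mathcal G)$ is a function of $(X_T^{\ell-1},c_T)$. The induction hypothesis, (5.4) and the Cauchy–Schwarz inequality give

$$\begin{aligned}|\operatorname{Cov}(F,G)|&\le a_m\Big(\sqrt{\mathbb E\operatorname{Var}(F\mid\mathcal G)\;\mathbb E\operatorname{Var}(G\mid\mathcal G)}+\sqrt{\operatorname{Var}\bar F\;\operatorname{Var}\bar G}\Big)\\&\le a_m\sqrt{\operatorname{Var}F\;\operatorname{Var}G}.\end{aligned}$$

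The bound passes to $(Y_i)$, because the finite-dimensional laws are eventually constant. We may assume from the outset that $a_m\to0$. The sequence is then mixing, hence ergodic. ∎

*Proof of Theorem* 3.2. (a) Let $g\in\mathcal K$, and let $u\in\mathcal T$ satisfy $u\ge g$ a.e. For a sequence in $\mathcal E_{ac}$, almost surely $g(Y_i,Y_j)\le u(Y_i,Y_j)$ for all $i\ne j$. By (2.1),

$$\limsup_nU_n(g)\le I^*(g)\quad\text{a.s.} \tag{5.16}$$

Almost surely, this holds simultaneously for all rational linear combinations $g$ of elements of $\mathcal H$. This gives boundedness. A cluster point defines a linear functional on the span of $\mathcal H$ that is at most $I^*$ on rational combinations. By continuity in finite dimension, it is at most $I^*$ on the whole span. The Hahn–Banach theorem extends it to an element of $\mathcal L$.

(b) and (c). We first reduce to bounded kernels. Suppose $|h|\le f\otimes f$ a.e. Put $A=\{f\le M\}$ and $h^M=h\,1_{A\times A}1_{\{|h|\le M^2\}}$. Then

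$$|h-h^M|\le r_M:=f\otimes f-(f1_A)\otimes(f1_A)\quad\text{a.e.} \tag{5.5}$$

Here $r_M\in\mathcal T$ and $\int r_M\to0$ as $M\to\infty$. Both $|\Lambda(h-h^M)|$, for $\Lambda\in\mathcal L$, and $\limsup_n|U_n(h-h^M)|$, along $\mathcal E_{ac}$, are at most $\int r_M$.

We may assume that $a_m\le2^{-m}$. Apply Proposition 5.3 to the countable family of all $h^M$, with $M$ an integer and $h\in\mathcal H$. In case (c), take $\mathcal H=\{h\}$.

Let $g$ be one of these bounded kernels. If $\{i,j\}$ and $\{i',j'\}$ are at distance $m\ge1$, then

$$|\operatorname{Cov}(g(Y_i,Y_j),g(Y_{i'},Y_{j'}))|\le2^{-m}\sup g^2.$$

Summing gives $\operatorname{Var}U_n(g)=O(1/n)$. Hence $U_n(g)-\mathbb EU_n(g)\to0$ a.s. along the squares. The same holds along all integers, since $g$ is bounded and the ratio of consecutive squares tends to $1$. By Proposition 5.3,

$$U_n(g)-\sum_{k=1}^{n-1}\frac{2(n-k)}{n(n-1)}\Lambda_k(g)\longrightarrow0\quad\text{a.s.} \tag{5.6}$$

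By (5.5), this extends to every $h\in\mathcal H$.

The choice $\Lambda_k=\Lambda$ proves (b). For (c), use (2.3) to choose $\Lambda^+$ and $\Lambda^-$ with $\Lambda^+(h)=I^*(h)$ and $\Lambda^-(h)=I_*(h)$. Let $\Lambda_k$ alternate between them on the successive intervals $(j!,(j+1)!]$. The weights in (5.6) are at most $2/n$ and sum to $1$, so both values are cluster points of $U_n(h)$. Part (a) shows that they are the extreme ones. ∎

We turn to domination. For a kernel $h$ of order $d$, define

$$s(h)=\sup_\Pi\int\big(L_1\cdots L_d\,|h(x)|\big)^{1/d}\,\Pi(dx,dL).$$

The supremum is over finite measures $\Pi$ on $\mathbf Y^d\times\{1,2,\dots\}^d$ such that

$$\int\sum_{j=1}^dL_j\,\delta_{x_j}\,\Pi(dx,dL)\le\mathbb P. \tag{5.7}$$

**Lemma 5.4.** *If $s(h)<\infty$, then* (BIP) *holds with a function $f$ such that $\int f\,d\mathbb P\le C_d(s(h)+1)$, where $C_d$ depends only on $d$.*

*Proof.* Write $s=s(h)$ and fix $m\ge1$. Add an isolated point $\partial$ to $\mathbf Y$, and put

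$$\mathbb P'=\frac1{dm}\,\mathbb P+\Big(1-\frac1{dm}\Big)\delta_\partial.$$

Consider $d\times m$ arrays with entries in $\mathbf Y\cup\{\partial\}$. Say that an array has *type* $(x,L)$ if, for each $j$, its $j$th row contains $L_j\ge1$ entries equal to $x_j\in\mathbf Y$ and all its other entries are $\partial$. Define a bounded Borel function $c$ by

$$c=\min\big\{m,\ (L_1\cdots L_d|h(x)|)^{1/d}\big\}$$

on arrays of type $(x,L)$, and by $c=0$ on arrays with no type.

If every entry of a random array has law $\mathbb P'$, the subprobability law of its type satisfies (5.7). The expectation of $c$ is therefore at most $s$. By (A.2), there are Borel functions $\varphi_{ji}\ge0$ such that

$$c(w)\le\sum_{j,i}\varphi_{ji}(w_{ji}),\qquad\sum_{j,i}\int\varphi_{ji}\,d\mathbb P'\le s+1.$$

Since $c$ is invariant under permutations within rows, we can replace $\varphi_{ji}$ by $\varphi_j=m^{-1}\sum_i\varphi_{ji}$. Then

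$$\sum_j\int\varphi_j\,d\mathbb P\le d(s+1),\qquad m\sum_j\varphi_j(\partial)\le2(s+1).$$

The function $f_m=\sum_j\varphi_j+m\sum_j\varphi_j(\partial)$ on $\mathbf Y$ thus has integral at most $(d+2)(s+1)$. Whenever $L_1,\dots,L_d\le m$, it satisfies

$$\min\big\{m,\ (L_1\cdots L_d|h(x)|)^{1/d}\big\}\le\sum_jL_jf_m(x_j).$$

By (A.3), forward convex combinations of the $f_m$ converge on a set $\mathbf Y_0$ of full measure to a finite function $f$, with the same bound on its integral. For $x\in\mathbf Y_0^d$ and all positive integers $L_j$, we obtain

$$(L_1\cdots L_d|h(x)|)^{1/d}\le\sum_jL_jf(x_j).$$

By homogeneity and continuity, this holds for all real $L_j>0$. The choice $L_j=1/(1+f(x_j))$ gives $|h(x)|\le\prod_jd(1+f(x_j))$. ∎

*Proof of Theorem* 3.3. A *template* consists of probabilities $Q_1,\dots,Q_d$ on $\mathbf Y$ and positive integers $L_1,\dots,L_d$. It generates a random block as follows. For each $j$, draw a sub-block of $L_j$ independent points with law $Q_j$. Then concatenate the $d$ sub-blocks in a uniformly random order. Let $\Gamma$ be the sum of $h$ over all choices of one point from each sub-block.

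In both cases of the theorem, we shall find a finite measure $\Pi$ on templates such that

$$\int\sum_jL_jQ_j\,d\Pi\le\tfrac12\mathbb P,\qquad\int\mathbb E|\Gamma|^{1/d}\,d\Pi=\infty. \tag{5.8}$$

*Step* 1*: case* (a). By Lemma 5.4, $s(h)=\infty$. For $k\ge1$, choose $\Pi_k$ satisfying (5.7) and giving a value at least $2^k$ to the integral that defines $s(h)$. Take $Q_j=\delta_{x_j}$, so that $\Gamma=L_1\cdots L_d\,h(x)$. Then $\Pi=\sum_k2^{-k-1}\Pi_k$ satisfies (5.8).

*Step* 2*: case* (b). Let $(\pi_m)$ be increasing partitions that generate the Borel sets up to null sets. Let $h_m$ be the conditional expectation of $h$ given $\pi_m^{\otimes d}$, viewed as a kernel on the finite space $\pi_m$. Then $h_m\to h$ a.e.

Suppose that $\sup_ms(h_m)<\infty$. Lemma 5.4 gives $|h_m|\le f_m^{\otimes d}$, with $(f_m)$ bounded in $L^1$. For convex weights $w_m$, Hölder's inequality gives

$$\sum_mw_m|h_m(x)|^{1/d}\le\prod_{j=1}^d\Big(\sum_mw_mf_m(x_j)\Big)^{1/d}.$$

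By (A.3), $h$ then satisfies (BIP$_0$), contrary to the assumption.

Hence, for every $k$, there are $m$ and a finitely supported $\Pi_k$ on $\pi_m^d\times\{1,2,\dots\}^d$ that satisfies (5.7) on $\pi_m$ and gives a value at least $2^k$. To a point $(A_1,\dots,A_d,L)$ associate the template with laws $\mathbb P_{A_j}$ and lengths $tL_j$, and divide its mass by $t$.

As the integer $t$ tends to infinity,

$$\frac{\Gamma}{t^dL_1\cdots L_d}\longrightarrow h_m(A_1,\dots,A_d)\quad\text{in }L^1.$$

This is the law of large numbers for step functions, and it follows for integrable $h$ by $L^1$ approximation. For large $t$, Fatou's lemma shows that the resulting measure on templates gives $\int\mathbb E|\Gamma|^{1/d}$ a value at least $2^{k-1}$. Its integral of $\sum_jL_jQ_j$ is at most $\mathbb P$. Summing with weights $2^{-k-1}$ gives (5.8). In this case there are countably many templates, and every $Q_j$ is absolutely continuous.

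*Step* 3*: the sequence.* Add to the blocks generated by $\Pi$ blocks of length one, with the measure $\mathbb P-\int\sum_jL_jQ_j\,d\Pi$, and set $\Gamma=0$ for them. After normalization, we obtain a law on blocks with finite mean length. It charges length one, and $\mathbb E|\Gamma|^{1/d}=\infty$.

Let $(Y_i)$ be the stationary concatenation of independent blocks with this law. By (A.4), it is absolutely regular and has marginal $\mathbb P$. In case (b), its coordinates are independent with absolutely continuous laws, given the templates and the positions of the sub-blocks. Its finite-dimensional laws are therefore absolutely continuous.

*Step* 4*: divergence.* Let $S_n=\binom ndU_n(h)$. Number the complete blocks that start after time $1$ by $r=1,2,\dots$, and let $\Gamma_r$ be the value of $\Gamma$ for block $r$.

Suppose that block $r$ comes from a template. For $T\subset\{1,\dots,d\}$, consider the observations from time $1$ that precede this block, together with its sub-blocks indexed by $T$. Let $\Phi(T)$ be the sum of $h$ over all $d$-element sets of positions in this sample. By inclusion–exclusion,

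$$\sum_T(-1)^{d-|T|}\Phi(T)=\Gamma_r.$$

Hence $|\Phi(T)|\ge2^{-d}|\Gamma_r|$ for some $T$, which we can choose as a function of the past and of the contents of the sub-blocks. With conditional probability at least $1/d!$, the sub-blocks indexed by $T$ come first. In that event $\Phi(T)=S_n$ for a time $n$ in block $r$ or just before it.

Fix $K>0$, and let $E_r$ be the event that $|S_n|\ge2^{-d}(Kr)^d$ for some such $n$. Given the preceding blocks, the probability of $E_r$ is at least $\Pr(|\Gamma|^{1/d}>Kr)/d!$. These numbers have an infinite sum. By Lévy's conditional Borel–Cantelli lemma, infinitely many $E_r$ occur a.s.

By the strong law, block $r$ ends before time $Cr$ for large $r$, where $C$ does not depend on $K$. Therefore

$$\limsup_n|S_n|/n^d\ge(K/2C)^d\quad\text{a.s.}$$

Since $K$ is arbitrary, $U_n(h)$ is a.s. unbounded. For $V_n(h)$, sum over all $d$-tuples of positions instead. The alternating sum is then $d!\,\Gamma_r$, and the rest of the argument is unchanged. ∎

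*Proof of Theorem* 3.1. The implications (e)$\Rightarrow$(b)$\Rightarrow$(a) are immediate.

(a)$\Rightarrow$(c). By Theorem 3.3(b), $h\in\mathcal K$. Theorem 3.2(c) then gives $I_*(h)=I^*(h)$, which is (c). If $h\in\mathcal K$ is assumed from the start, this argument uses only a sequence in $\mathcal M(a)$. This yields the last assertion of the theorem.

(c)$\Rightarrow$(d). Choose $l_j,u_j\in\mathcal T$ with $l_j\le h\le u_j$ a.e. and $\int(u_j-l_j)\to0$. We may take them symmetric. By (A.5), there is a finer Polish topology for which all their factors are continuous.

Let $S$ be the support of $\mathbb P$ in this topology. By continuity, $l_i\le u_j$ everywhere on $S^2$ for all $i,j$. Refine the topology once more so that $S$ is clopen. Define $h'=\inf_ju_j$ on $S^2$ and $h'=0$ elsewhere.

Then $h'=h$ a.e. The kernel $h'$ satisfies (BIP), because $l_1\le h'\le u_1$ on $S^2$. It is continuous at every point of $S^2$ where $\sup_jl_j=\inf_ju_j$, hence a.e.

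(d)$\Rightarrow$(e). This is Theorem U(ii). We recall a proof, since we need the brackets it provides. Let $h'$ satisfy (BIP) and (C). Put $A=\{f\le M\}$, and let $g$ be $h'$ truncated to $[-M^2,M^2]$.

Take the finite partitions generated by the first $m$ sets of a countable base of the topology in (C). Let $g_m^+$ and $g_m^-$ be the supremum and infimum of $g$ on products of their cells. Both converge to $g$ at its continuity points. With $r_M$ as in (5.5),

$$g_m^-1_{A\times A}-r_M\le h'\le g_m^+1_{A\times A}+r_M\qquad\text{everywhere on }\mathbf Y_0^2. \tag{5.9}$$

The two bounds belong to $\mathcal T$. Their integrals are arbitrarily close if first $M$ and then $m$ is large. Now (2.1) gives (e). ∎

*Proof of Corollary* 4.1. (a)$\Rightarrow$(b). Theorem 3.3(a) gives (BIP), so $h$ is integrable. Changing its sign if necessary, we may assume that $h$ is lower semicontinuous.

By Theorem 3.1, there are $u_j\in\mathcal T$ with $\inf_ju_j=h$ a.e. Choose a finer Polish topology making their factors continuous, and let $S$ be the support of $\mathbb P$ for it. The set $\{h>u_j\}$ is open and null, so it does not meet $S^2$.

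After making $S$ clopen, $h$ is therefore upper semicontinuous at every point of $S^2$ where $h=\inf_ju_j$. It remains lower semicontinuous, and (C) follows.

(b)$\Rightarrow$(c). Apply the defining property of a scheme to the function equal to $+\infty$ outside $\mathbf Y_0$ and to $0$ on it. Almost surely, $\mathbb P_n(\xi,\mathbf Y_0)=1$ for large $n$. Then apply the same property to the positive and negative parts of the factors in a sequence of brackets (5.9).

(c)$\Rightarrow$(a). Taking empirical measures shows that $V_n(h)$ converges for every sequence in $\mathcal E$. By Theorem 3.3(a), (BIP) holds. Hence $U_n(h)-V_n(h)\to0$ a.s. ∎

*Proof of Corollary* 4.2. It suffices to treat $I^*$. The function $\varphi^*$ is bounded and upper semicontinuous, and $\varphi^*\ge\varphi$ Lebesgue-a.e. The upper step functions of $\varphi^*(x-y)$, constructed as for (5.9), decrease to it. This proves that $I^*(h)$ is at most the stated integral.

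Conversely, let $u\in\mathcal T$ satisfy $u\ge h$ a.e. Split the set where the density of $\mathbb P$ is positive into countably many bounded Borel sets, on each of which every factor of $u$ oscillates by at most $1/m$. For two such sets $A,B$ of positive measure, put $c=\sup_{A\times B}u$.

The set $G=\{z:\operatorname{Leb}(A\cap(B+z))>0\}$ is open, by continuity of convolution. By Fubini's theorem, $\varphi\le c$ Lebesgue-a.e. on $G$, so $\varphi^*\le c$ on $G$. Moreover, $G$ contains $x-y$ whenever $x$ and $y$ are density points of $A$ and $B$. Hence $\varphi^*(x-y)\le c$ a.e. on $A\times B$.

Letting $m\to\infty$ gives $\varphi^*(x-y)\le u(x,y)$ a.e., which proves the reverse inequality. ∎

*Proof of Corollary* 4.3. By (4.1) and (2.1), the functions $J_n$ are a.s. equi-Lipschitz. Every $J_\Lambda$ is Lipschitz with constant $(\int f\,d\mathbb P)^2$. Apply Theorem 3.2 to the kernels $h_\theta$, with $\theta$ in a countable dense set. The Arzelà–Ascoli theorem gives (a).

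For equi-Lipschitz functions on $\Theta$, epi-convergence coincides with uniform convergence. By (a), it holds with limit $J$ throughout $\mathcal C$ if and only if $\Lambda(h_\theta)=\int h_\theta$ for all $\Lambda$ and $\theta$. Statement (b) follows from (2.3) and Theorem 3.1.

For (c), fix $\theta$ and apply (A.6) to $I^*$ and to the convex hull of $\{h_{\theta'}-h_\theta:\theta'\in\Theta\}$. It shows that $\theta$ minimizes some $J_\Lambda$ if and only if $I^*\ge0$ on this hull, that is, if and only if (4.2) has no solution.

By (a), almost surely every cluster point of approximate minimizers minimizes some $J_\Lambda$. The condition in (c) is therefore sufficient.

Conversely, suppose that $\theta\ne\theta^*$ minimizes $J_\Lambda$. Choose a sequence in $\mathcal C$ for which $J_n\to J_\Lambda$ uniformly. Then $\theta$ is an $\varepsilon_n$-minimizer of $J_n$ for $\varepsilon_n=J_n(\theta)-\min J_n+1/n$, and $\varepsilon_n\to0$ a.s. ∎

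## Appendix A. Necessary facts about dependence, duality and topology.

**(A.1) Maximal correlation** (Csáki and Fischer; see [5, 18]). If the random pairs $(\xi_j,\zeta_j)$ are independent, the maximal correlation between $(\xi_j)_j$ and $(\zeta_j)_j$ is the supremum over $j$ of the maximal correlations between $\xi_j$ and $\zeta_j$.

**(A.2) Marginal duality** [14]. Let $c$ be a bounded Borel function on a finite product of Polish spaces, each carrying a probability $\mu_i$. The supremum of $\int c$ over all probabilities with marginals $\mu_i$ equals the infimum of $\sum_i\int\varphi_i\,d\mu_i$ over integrable Borel functions satisfying $c(w)\le\sum_i\varphi_i(w_i)$ everywhere. If $c\ge0$, shifting constants and truncating allows the $\varphi_i$ to be taken nonnegative and bounded.

**(A.3) Convex combinations** [9, Lemma A1.1]. Let $f_m\ge0$ and $\int f_m\,d\mathbb P\le C$. There are $g_m\in\operatorname{conv}\{f_m,f_{m+1},\dots\}$ converging a.s. to some $f$. By Fatou's lemma, $\int f\,d\mathbb P\le C$.

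**(A.4) Regenerative sequences** (see [5, 15]). A law on nonempty finite blocks with finite mean length has a stationary concatenation, in which the blocks following the current one are i.i.d. with that law. Its marginal is the expected counting measure of a block divided by the mean length.

If length one has positive probability, the current block and the position within it form a stationary aperiodic Harris chain. The concatenation is then absolutely regular.

**(A.5) Change of topology** [13, section 13]. Given countably many real Borel functions on a Polish space, there is a finer Polish topology with the same Borel sets for which all of them are continuous. In particular, any Borel set can be made clopen.

**(A.6) The Mazur–Orlicz theorem** [6]. Let $p$ be a sublinear functional on a real vector space, and let $C$ be a nonempty convex subset. There is a linear functional $\Lambda\le p$ such that $\inf_C\Lambda=\inf_Cp$.

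## References

[1] J. Aaronson, R. Burton, H. Dehling, D. Gilat, T. Hill, and B. Weiss, *Strong laws for L- and U-statistics*, Trans. Amer. Math. Soc., 348 (1996), pp. 2845–2866.

[2] T. M. Adams and A. B. Nobel, *Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling*, Ann. Probab., 38 (2010), pp. 1345–1367.

[3] M. A. Arcones, *The law of large numbers for U-statistics under absolute regularity*, Electron. Comm. Probab., 3 (1998), pp. 13–19.

[4] S. Borovkova, R. Burton, and H. Dehling, *Consistency of the Takens estimator for the correlation dimension*, Ann. Appl. Probab., 9 (1999), pp. 376–390.

[5] R. C. Bradley, *Basic properties of strong mixing conditions. A survey and some open questions*, Probab. Surv., 2 (2005), pp. 107–144.

[6] S. Mazur and W. Orlicz, *Sur les espaces métriques linéaires* II, Studia Math., 13 (1953), pp. 137–179.

[7] H. Dehling, D. Giraudo, and D. Volný, *Some remarks on the ergodic theorem for U-statistics*, arXiv:2302.04539, 2023.

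[8] H. Dehling and M. Wendler, *Central limit theorem and the bootstrap for U-statistics of strongly mixing data*, J. Multivariate Anal., 101 (2010), pp. 126–137.

[9] F. Delbaen and W. Schachermayer, *A general version of the fundamental theorem of asset pricing*, Math. Ann., 300 (1994), pp. 463–520.

[10] M. Denker and M. Gordin, *Limit theorems for von Mises statistics of a measure preserving transformation*, Probab. Theory Related Fields, 160 (2014), pp. 1–45.

[11] C. Hess and R. Seri, *Generic consistency for approximate stochastic programming and statistical problems*, SIAM J. Optim., 29 (2019), pp. 290–317.

[12] W. Hoeffding, *The strong law of large numbers for U-statistics*, Institute of Statistics Mimeograph Series 302, University of North Carolina, 1961.

[13] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[14] H. G. Kellerer, *Duality theorems for marginal problems*, Z. Wahrsch. Verw. Gebiete, 67 (1984), pp. 399–432.

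[15] H. Thorisson, *Coupling, Stationarity, and Regeneration*, Springer, New York, 2000.

[16] R. van Handel, *The universal Glivenko–Cantelli property*, Probab. Theory Related Fields, 155 (2013), pp. 911–934.

[17] A. M. Vershik, P. B. Zatitskiy, and F. V. Petrov, *Virtual continuity of measurable functions and its applications*, Russian Math. Surveys, 69 (2014), pp. 1031–1063.

[18] H. S. Witsenhausen, *On sequences of pairs of dependent random variables*, SIAM J. Appl. Math., 28 (1975), pp. 100–113.
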